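# Minimax estimation of ARCH and GARCH lag coefficients when every observation is perturbed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The returns, or the squared returns, of a stationary GARCH($p,q$) process with power tails are altered by an adversary who sees the whole sample. The only restriction is a bound $\delta$ on the empirical $L^r$ norm of the changes, where $2\le r\le\infty$. The innovation law is unknown and non-degenerate, with a finite fourth moment. We show that, for fixed $\delta>0$, the lag coefficients can be estimated consistently if and only if $r$ is at least the tail index of the series being altered. The minimax rate in $n$ and $\delta$ is found up to constants, except when $r$ equals the tail index, where our bounds differ by one logarithm. When $r$ exceeds the tail index, one estimator comes within a factor $\log^2n$ of this rate without knowing $r$, $\delta$ or the index. On clean data it coincides, with probability tending to one, with any prescribed root-$n$ consistent estimator.

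## 1. Introduction

Chandra (2008) studies a closed-form estimating function (EF) estimator for ARCH models, also considered by Bose and Mukherjee (2003). It has the limiting distribution of the quasi-maximum likelihood (QML) estimator. To assess its robustness, he replaces each squared return $X_t^2$ by $(1-\delta)X_t^2+\delta U_t$ and differentiates the limit of the estimator at $\delta=0$. In this scheme every observation is slightly wrong, as with rounding or measurement error. The calculation leaves open how much of the bias is unavoidable, and how much efficiency must be given up to reduce it.

Robust methods for these models, such as those of Mancini et al. (2005) and Muler and Yohai (2008), are aimed at occasional gross errors. Noise in every observation is usually modelled as independent of the signal (Harvey et al. (1992)). The closest work on arbitrary perturbations concerns independent data. Chao and Dobriban (2023) obtain minimax risks under Wasserstein contamination, and in their location problems an error of order $\delta$ cannot be removed. Lai and Bayraktar (2018), García Trillos et al. (2025) and Jaffe et al. (2026) study the corresponding infinitesimal sensitivity and its trade-offs with other criteria. We know of no minimax rate for a volatility model in this setting.

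This paper shows that ARCH and GARCH models with power tails can behave quite differently. Their volatility recursion produces large values, and the lag coefficients can be read from those values. If the changes are bounded in a moment that the series itself lacks, the adversary cannot afford to disguise them. The asymptotic bias can then be removed entirely, for any fixed $\delta$ and at no first-order cost on clean data. For example, if returns have tail index at most $\iota$ and each is moved by at most $\delta$, the minimax rate is $n^{-1/(2+\iota)}$. The intercept is treated as a nuisance parameter throughout.

Learning a parameter from extreme observations is familiar from identification at infinity (Andrews and Schafgans (1998)), and rates of this form occur in tail estimation (Hall and Welsh (1984)). Our weights are related to the self-weights of Ling (2007). The sharp lower bound uses a particular property of ARCH(1): raising its random multipliers to a power gives another ARCH(1) model, whose intercept can be chosen so that the two paths nearly agree at a prescribed height.

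Section 2 introduces the estimator and states the minimax theorem. Section 3 deals with influence and efficiency, and Section 4 gives an illustration. All proofs are in Section 5.

## 2. Estimating function formulation and minimax rate

Consider the model
$$
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\tag{1}
$$
where $p\ge1$, $q\ge0$, and the $\varepsilon_t$ are i.i.d. with mean 0 and variance 1. Write $Z_t=X_t^2$, $\xi_t=\varepsilon_t^2$ and $\mathcal F_t=\sigma(\xi_s,s\le t)$. For a known $K\ge2$, the parameter $\theta=(\omega,\alpha,\beta)$ lies in
$$
\Theta=\Big\{K^{-1}\le\omega\le K,\ \ 0\le\alpha_i\le K,\ \ \beta_j\ge0,\ \ \sum_j\beta_j\le1-K^{-1}\Big\}.
$$
The stationary solution is $\sigma_t^2=\omega\sum_{k\ge0}\Pi_{t,k}$, where $\Pi_{t,0}=1$, $\Pi_{t,k}=0$ for $k<0$, and
$$
\Pi_{t,k}=\sum_{i\ge1}(\alpha_i\xi_{t-i}+\beta_i)\Pi_{t-i,k-i},\qquad k\ge1.
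$$
Absent coefficients are read as zero.

**Assumption 1.** For constants $\kappa>0$ and $B\ge2$:

1. $E\xi_t^2\le B$, and $P(B^{-1}\le\xi_t\le B,\ |\xi_t-x|\ge B^{-1})\ge B^{-1}$ for every real $x$.
2. $P(\Pi_{t,k}>e^{-k/B})\le Be^{-k/B}$ for all $k\ge0$.
3. For some $\kappa_0\in[B^{-1},\kappa]$ and all $u\ge1$,
$$P(\sigma_t^2>u)\ge B^{-1}u^{-\kappa_0},\qquad P(Z_t>u)\le Bu^{-\kappa_0}.$$

Let $\mathcal P(\kappa,B)$ be the class of such models with $\theta\in\Theta$. We call $\kappa_0$ the index of the model. It is the tail index of $X_t^2$, so that of $|X_t|$ is $2\kappa_0$.

**Remark 1.** These are uniform versions of standard properties. For large $B$, the first holds if $E\varepsilon_t^4<\infty$ and the support of $\xi_t$ contains two positive points. The second holds if the top Lyapunov exponent is negative (Berkes et al. (2003)). The third is the power law of Kesten (1973). It holds, for instance, for stationary Gaussian models with positive coefficients (Basrak et al. (2002)).

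Put $\alpha(z)=\sum\alpha_iz^i$ and $\beta(z)=\sum\beta_jz^j$. Then
$$
\sigma_t^2=\psi_0+\sum_{k\ge1}\psi_kZ_{t-k},\qquad \psi_0=\frac{\omega}{1-\beta(1)},\qquad\sum_{k\ge1}\psi_kz^k=\frac{\alpha(z)}{1-\beta(z)}.
$$
Our target is the sequence of lag coefficients $\psi=(\psi_k)_{k\ge1}$, with $\ell^1$ loss. For ARCH($p$) it is just $\alpha$. If $\alpha(z)$ and $1-\beta(z)$ are coprime and $\alpha_p+\beta_q>0$, then $(\alpha,\beta)$ solves a nonsingular linear system formed from $\psi_1,\dots,\psi_{p+q}$, so it inherits every rate of convergence obtained for $\psi$.

We observe an arbitrary element $Y$ of the random set
$$
\mathcal B_n(\delta)=\Big\{Y\in[0,\infty)^n:\Big(\frac1n\sum_{t=1}^n|Y_t^a-Z_t^a|^r\Big)^{1/r}\le\delta\Big\},
$$
where $2\le r\le\infty$, with a maximum when $r=\infty$, and $a\in\{1/2,1\}$. The value $a=1$ perturbs the squares, as in Chandra (2008). The value $a=1/2$ perturbs the returns, $Y_t$ being the square of the recorded return. The minimax error is
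$$
R_n(\delta)=\inf\Big\{x:\ \text{some }\hat\psi\text{ satisfies}\sup_{P\in\mathcal P(\kappa,B)}P\Big(\sup_{Y\in\mathcal B_n(\delta)}\|\hat\psi(Y)-\psi\|_1>x\Big)\le\frac14\Big\},
$$
with outer probability where needed.

To define the estimator, fix $\rho\in(0,1)$ with $\rho^q>1-K^{-1}$, and set $Y_s=0$ for $s\le0$. For a level $u\ge1$, let
$$
M_t=\sum_{k\ge1}\rho^kY_{t-k},\qquad w_t=w(M_t),\qquad w(m)=\frac{\min\{1,(m/u-1)_+\}}{m},\quad w(0)=0.
$$
For $\tau\ge1$, let $\hat\theta$ minimize over $\Theta$ the criterion
$$
\sum_{\sqrt n<t\le n}\Big\{\min(w_tY_t,\tau)-w_t\Big(\psi_0(\theta)+\sum_{k\ge1}\psi_k(\theta)Y_{t-k}\Big)\Big\}^2,\tag{2}
$$
and put $\hat\psi(u,\tau)=\psi(\hat\theta)$. Thus calm periods are discarded, and the rest are weighted much as in the EF estimator.

**Remark 2.** For ARCH($p$) one may use the closed form
$$
\Big(\sum_t w_t^2\mathbf Y_t\mathbf Y_t^T\Big)^{-1}\sum_t w_t\mathbf Y_t\min(w_tY_t,\tau),\qquad \mathbf Y_t=(1,Y_{t-1},\dots,Y_{t-p})^T,
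$$
with a generalized inverse if needed, and project it coordinatewise on $\Theta$. The proofs are unchanged, because Lemma 1 below then holds for every $\theta'\in\mathbb R^{p+1}$.

The following is our main result.

**Theorem 1.** *Fix $p,q,K,a,r,\kappa$ and $\bar\delta<\infty$, and let $B$ be sufficiently large. Put $D=\max(1,\delta\sqrt n)$. The following hold for all large $n$ and all $\delta\in[0,\bar\delta]$, with constants free of $n$ and $\delta$.*

*(i) If $ar<\kappa$, then $R_n(\delta)\asymp n^{-1/2}+\delta$.*

*(ii) If $ar>\kappa$, then*
$$
R_n(\delta)\asymp\varphi_n:=n^{-1/2}D^{\lambda},\qquad\lambda=\frac{\kappa}{\kappa+2a-2\kappa/r}<1.\tag{3}
$$
*This rate is attained by $\hat\psi(D^{2\lambda/\kappa},1/\varphi_n)$.*

*(iii) If $ar=\kappa$, then*
$$
\frac{n^{-1/2}D}{(\log eD)^{1+1/r}}\lesssim R_n(\delta)\lesssim\frac{n^{-1/2}D}{(\log eD)^{1/r}}.
$$

*In particular, for fixed $\delta>0$, $R_n(\delta)\to0$ if and only if $ar\ge\kappa$.*

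We have not closed the logarithmic gap in (iii). The lower bounds are proved within ARCH(1), and they vary the innovation law. The next result shows that the threshold applies to every individual model. It also shows that knowing the innovations to be Gaussian does not improve the exponent at any parameter value.

**Theorem 2.** *Let $P\in\mathcal P(\kappa,B)$ have index $\kappa_0=\kappa$, and fix $\delta>0$. Let $P_h$ be the same model with $\alpha$ replaced by $e^{-h}\alpha$, so that its lag coefficients are $e^{-h}\psi$. Suppose that either*

*(i) $ar<\kappa$ and $h>0$ is a sufficiently small constant, or*

*(ii) $ar>\kappa$, the innovations are Gaussian, and $h=\varphi_n/\log^3n$.*

*Then under $P$ there is a random $Y$ which lies in $\mathcal B_n(\delta)$ with probability tending to one, and whose law is within $o(1)$ in total variation of that of a clean sample from $P_h$.*

## 3. Influence function and efficiency

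The estimator in Theorem 1(ii) requires $\kappa$, $r$ and $\delta$, and it wastes data when there is no contamination. We remove both defects by the method of Lepskii (1990), in the form of intersecting confidence sets (Goldenshluger and Nemirovski (1997)).

Let $\tilde\psi$ be any given estimator. For dyadic levels $u=1,2,4,\dots$, put
$$
\hat N_u=\#\{\sqrt n<t\le n:M_t>u\},\qquad\mathcal U=\{u:\hat N_u\ge\log^4n\}.
$$
For $u\in\mathcal U$, let $\mathcal C_u$ be the open $\ell^1$ ball with centre $\hat\psi(u,\hat N_u^{1/2})$ and radius $\hat N_u^{-1/2}\log^2n$. Take the smallest $u\in\mathcal U$ for which $\bigcap_{v\in\mathcal U,v\ge u}\mathcal C_v$ is nonempty. Set $\psi^*=\tilde\psi$ if $\tilde\psi$ lies in this intersection, or if $\mathcal U$ is empty. Otherwise let $\psi^*$ be the first point of a fixed dense sequence that lies in it.

**Theorem 3.** *Let the model belong to some $\mathcal P(\kappa,B)$ and have index $\kappa_0$.*

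*(i) If the data are clean and $\|\tilde\psi-\psi\|_1=O_p(n^{-1/2})$, then $P(\psi^*=\tilde\psi)\to1$.*

*(ii) Let $a\in\{1/2,1\}$ and $r\in[2,\infty]$ satisfy $ar>\kappa_0$, and let $\delta_n$ be bounded. Then*
$$
\sup_{Y\in\mathcal B_n(\delta_n)}\|\psi^*(Y)-\psi\|_1=O_p(\varphi_n\log^2n),
$$
*where $\varphi_n$ is given by (3) with $\kappa=\kappa_0$ and $\delta=\delta_n$.*

**Remark 3.** Take $\tilde\psi$ to be the EF or QML estimator, under the conditions of Chandra (2008) or Francq and Zakoïan (2004), respectively. By (i), $\psi^*$ has the same limiting distribution on clean data.

**Remark 4.** Let $Y_t=(1-\delta)X_t^2+\delta U_t$. Suppose that $U_t\ge0$ is stationary with $EU_t^r<\infty$ for some $r\ge2$ exceeding $\kappa_0$. It may depend on $\{X_t\}$ in any way. The process $(1-\delta)X_t^2$ is the squared process of (1) with intercept $(1-\delta)\omega$ and the same $\psi$. Also $n^{-1}\sum U_t^r=O_p(1)$. Hence (ii) gives $\psi^*\to\psi$ in probability whenever $(1-\delta)\omega\ge K^{-1}$. If $\omega>K^{-1}$, the influence function of $\psi^*$ in the sense of Chandra (2008) is therefore zero for every such $U$.

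## 4. Illustration

For Gaussian ARCH(1), the index solves $\alpha^\kappa E|\varepsilon_t|^{2\kappa}=1$. Table 1 lists the rates of Theorem 1 for fixed $\delta>0$. By Theorem 2, the polynomial rates cannot be improved at these parameter values by more than a power of $\log n$.

**Table 1.** Minimax rates. "None" means that consistent estimation is impossible.

| $\alpha$ | $\kappa$ | returns, $r=\infty$ | returns, $r=2$ | squares, $r=\infty$ | squares, $r=2$ |
|---|---|---|---|---|---|
| $105^{-1/4}$ | 4 | $n^{-1/10}$ | none | $n^{-1/6}$ | none |
| $3^{-1/2}$ | 2 | $n^{-1/6}$ | none | $n^{-1/4}$ | logarithmic |
| $1$ | 1 | $n^{-1/4}$ | logarithmic | $n^{-1/3}$ | $n^{-1/4}$ |
| $\pi/2$ | 1/2 | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-2/5}$ | $n^{-3/8}$ |

Heavier tails make the problem easier. The first row is the point at which $EX_t^8$ becomes infinite, so the best rates occur where the usual least squares theory does not apply.

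## 5. Proofs

The letters $c,C$ denote positive constants that depend only on $p,q,K,\rho,a,r,\kappa,B,\bar\delta$. Until Lemma 4, sums and counts over $t$ refer to $\sqrt n<t\le n$. We write $N=N_u=nu^{-\kappa_0}$.

By the choice of $\rho$, $\sum\beta_j\rho^{-j}$ is bounded away from 1 on $\Theta$. Hence $1/(1-\beta(z))$ and $\psi$ are uniformly bounded in the algebra norm $\sum_k\rho^{-k}|\cdot_k|$. For $\theta'\in\Theta$, put $\gamma_k=\psi_k(\theta')-\psi_k(\theta)$. The product $(1-\beta(z))(1-\beta'(z))\sum_{k\ge1}\gamma_kz^k$ is a polynomial of degree at most $L=p+q$, whose coefficients involve only $\gamma_1,\dots,\gamma_L$. Therefore
$$
\sum_{k\ge1}\rho^{-k}|\gamma_k|\le C\sum_{k=1}^L|\gamma_k|.\tag{4}
$$

Define two elements of $\ell^2$ and a residual by
$$
x_t=w_t(u,\rho Y_{t-1},\rho^2Y_{t-2},\dots),\qquad b=b(\theta)=(\psi_0/u,\psi_1/\rho,\psi_2/\rho^2,\dots),
$$
$$
e_t=\min(w_tY_t,\tau)-\langle b,x_t\rangle.
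$$
Then $\|b\|\le C$ and $\|x_t\|\le2\cdot1\{M_t>u\}$. Let $M_t^0,w_t^0,x_t^0$ be computed from the whole clean stationary sequence, and put
$$
e_t^0=w_t^0Z_t-\langle b,x_t^0\rangle=\langle b,x_t^0\rangle(\xi_t-1).
$$
We have
$$
\sigma_t^2\le C(1+M_t^0),\qquad cx^{-\kappa_0}\le P(M_t^0>x)\le Cx^{-\kappa_0}\quad(x\ge1/4).\tag{5}
$$
The upper tail bound holds because $M_t^0>x$ forces $Z_{t-k}>x(1-\sqrt\rho)\rho^{-k/2}$ for some $k$. The lower one follows from $M_t^0\ge\rho\sigma_{t-1}^2\xi_{t-1}$.

**Lemma 1.** *If $\theta'\in\Theta$ and $d=b(\theta')-b(\theta)$, then $E\langle d,x_t^0\rangle^2\ge cu^{-\kappa_0}\|d\|^2$.*

**Proof.** For a random variable $F$, write $[F]=(u^{\kappa_0}EF^2)^{1/2}$. By (5), $[w_t^0Z_{t-j}]\le C\rho^{-j}$.

Fix $1\le k\le L$ and put $s=t-k$. For a large constant $C_1$, the $\mathcal F_{s-1}$-measurable event
$$
\{\sigma_s^2>2B\rho^{-L}u,\ M_s^0\le C_1u\}
$$
has probability at least $cu^{-\kappa_0}$. If $\gamma_k\ne0$, we can write
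$$
\gamma_0+\sum_{j\ge k}\gamma_jZ_{t-j}=\gamma_k\sigma_s^2(\xi_s-x)
$$
with $x$ measurable for $\mathcal F_{s-1}$. If $\gamma_k=0$, put $x=0$. Require in addition that $\xi_s\in[B^{-1},B]$, $|\xi_s-x|\ge B^{-1}$ and $\xi_{s+1},\dots,\xi_{t-1}\le2$. The probability is still at least $cu^{-\kappa_0}$.

On the resulting event, $M_t^0\ge\rho^kZ_s\ge2u$, and $M_t^0\le Cu$ by iterating (5). Hence $[w_t^0u]\ge c$ and
$$
c|\gamma_k|\le\Big[w_t^0\Big(\gamma_0+\sum_{j\ge k}\gamma_jZ_{t-j}\Big)\Big]\le[\langle d,x_t^0\rangle]+C\sum_{1\le j<k}|\gamma_j|.
$$
Induction on $k$ and (4) give $\sum_{k\ge1}\rho^{-k}|\gamma_k|\le C[\langle d,x_t^0\rangle]$. Since $[w_t^0u]\ge c$, the triangle inequality gives the same bound for $|\gamma_0|/u$. ∎

**Lemma 2.** *Let $\ell\ge1$ and $I_t=1\{M_t^0>u/2\}$. There is an event $\Omega_u$, of probability at least $1-C/\ell-C(\log n/N)^{1/2}$, on which*
$$
\Big\|\sum e_t^0x_t^0\Big\|\le\ell\sqrt N,\qquad\sum(1+\xi_t)^2I_t\le\ell N,\tag{6}
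$$
$$
cN\le\#\{t:M_t^0>2u\}\le\sum I_t\le CN,\qquad\sum\langle d,x_t^0\rangle^2\ge cN\|d\|^2\tag{7}
$$
*for all $d$ as in Lemma 1.*

**Proof.** The $e_t^0x_t^0$ are martingale differences with second moments at most $Cu^{-\kappa_0}$, and $I_t$ is independent of $\xi_t$. So (6) follows from Markov's inequality.

For (7), let $F_t$ be any one of
$$
x_t^0\otimes x_t^0,\qquad\min\{1,(4M_t^0/u-1)_+\},\qquad\min\{1,(M_t^0/u-2)_+\},
$$
the first with the Hilbert–Schmidt norm. Each is bounded and vanishes if $M_t^0\le u/4$. Since $|w'(m)|\le2m^{-2}1\{m\ge u\}$, each is also a Lipschitz function of the past for the norm $\sum\rho^k|Z_{t-k}|$, uniformly in $u\ge1$.

In $Z_{t-k}=\omega\xi_{t-k}\sum_j\Pi_{t-k,j}$, keep only the terms with $j,k\le m$. By Assumption 1 and (5), the change in that norm is at most $Ce^{-cm}$, outside an event of probability at most $Ce^{-cm}$. Thus $F_t$ is within $Ce^{-cm}$ in $L^1$ of $E(F_t\mid\xi_{t-1},\dots,\xi_{t-2m})$. These conditional expectations are $2m$-dependent, with second moments at most $Cu^{-\kappa_0}$. Taking $m=\lceil C\log n\rceil$ gives
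$$
E\Big\|\sum(F_t-EF_t)\Big\|\le C(\sqrt{N\log n}+1).
$$
Markov's inequality, (5) and Lemma 1 now yield (7). ∎

We next measure the perturbation relative to the current size of the process. Put
$$
V_t=\sum_{k\ge0}\rho^{ak}|Y_{t-k}^a-Z_{t-k}^a|,\qquad M_t^*=\max(M_t,M_t^0),
$$
$$
\Delta_t=1\{M_t^*>u\}\min\{1,V_t/(M_t^*)^a\},\qquad\zeta_u=N^{-1/r}\|\Delta\|_r,
$$
where $\|\cdot\|_r$ is the unnormalized $\ell^r$ norm over $t$. Since $r\ge2$,
$$
\#\{t:\Delta_t>1/4\}\le16N\zeta_u^2\qquad\text{whenever }\zeta_u\le1/4.\tag{8}
$$

**Lemma 3.** *On $\Omega_u$, for every $Y\in[0,\infty)^n$ and every $\tau\ge1$,*
$$
\|\hat\psi(u,\tau)-\psi\|_1\le C\ell\,(N^{-1/2}+\tau^{-1}+\tau\zeta_u^2).
$$

**Proof.** The loss is bounded on $\Theta$, so we may assume that $\zeta_u$ is below a small constant. We claim that
$$
\|x_t-x_t^0\|\le C\Delta_t,\qquad
\|e_tx_t-e_t^0x_t^0\|\le C\{(1+\xi_t)I_t\Delta_t+\xi_t^2I_t/\tau+\tau\Delta_t^2\}.\tag{9}
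$$
If $M_t^*\le u$, both left sides vanish. If $\Delta_t>1/4$, the claim follows from $\|x_t-x_t^0\|\le4$, $\|e_tx_t\|\le C\tau$ and $\|e_t^0x_t^0\|\le C(1+\xi_t)I_t$.

Suppose then that $M_t^*>u$ and $\Delta_t\le1/4$. The inequality $|y-z|\le2|y^a-z^a|\max(y,z)^{1-a}$ gives
$$
|M_t-M_t^0|\le\sum_{k\ge1}\rho^k|Y_{t-k}-Z_{t-k}|\le2\Delta_tM_t^*\le M_t^*/2.\tag{10}
$$
Hence $I_t=1$, $w_t\le2/M_t^*$ and $|w_t-w_t^0|\le C\Delta_t/M_t^*$. This proves the first part of (9). Next, $Z_t\le C\xi_tM_t^*$ and $|Y_t^a-Z_t^a|\le\Delta_t(M_t^*)^a$, so $|Y_t-Z_t|\le C(1+\xi_t)\Delta_tM_t^*$. Therefore
$$
|\min(w_tY_t,\tau)-w_t^0Z_t|\le C(1+\xi_t)\Delta_t+(w_t^0Z_t-\tau)_+ .
$$
The last term is at most $C\xi_t^2/\tau$, and the second part of (9) follows.

By (7), (8) and (10), at most $CN$ indices have $M_t^*>u$. Hölder's inequality gives $\sum\Delta_t\le CN\zeta_u$ and $\sum\Delta_t^2\le CN\zeta_u^2$. For $d=b(\hat\theta)-b(\theta)$, we obtain from (6), (7) and (9) that
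$$
\sum\langle d,x_t\rangle^2\ge(c-C\zeta_u)N\|d\|^2,\qquad
\Big\|\sum e_tx_t\Big\|\le C\ell N(N^{-1/2}+\zeta_u+\tau^{-1}+\tau\zeta_u^2).
$$
As $\hat\theta$ minimizes (2), $\sum\langle d,x_t\rangle^2\le2\langle d,\sum e_tx_t\rangle$. Finally, $\|\hat\psi-\psi\|_1\le C\|d\|$ and $\zeta_u\le\tau^{-1}+\tau\zeta_u^2$. ∎

**Proof of Theorem 1: upper bounds.** Enlarging $\delta$ if necessary, assume $\delta=D/\sqrt n$. The part of $V_t$ due to times $s\le0$ is $\rho^{at}\sum_{s\le0}\rho^{-as}Z_s^a$. It is at most $n^{-1/2}$ for all $t>\sqrt n$, on an event $\Omega^0$ whose probability tends to one uniformly over the class. On $\Omega^0$, Young's inequality gives $\|V\|_r\le Cn^{1/r}\delta$ for all $Y\in\mathcal B_n(\delta)$. Consequently
$$
\zeta_u\le C\delta u^{\kappa_0/r-a}.\tag{11}
$$
For $r<\infty$, summation over dyadic levels also gives
$$
\sum_uu^{ar-\kappa_0}\zeta_u^r\le\frac1n\sum_t\frac{V_t^r}{(M_t^*)^{ar}}\sum_{u<M_t^*}u^{ar}\le C\delta^r.\tag{12}
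$$
At every level used below, $N$ exceeds a positive power of $n$. So for a large constant $\ell$ and large $n$, $P(\Omega_u)\ge0.99$.

For (i), apply Lemma 3 and (11) with $u=1$ and $\tau=\max(1,1/\delta)$.

For (ii), the level $u=D^{2\lambda/\kappa}$ satisfies
$$
u^{\kappa/2}n^{-1/2}=\delta u^{\kappa/r-a}=\varphi_n.\tag{13}
$$
Since $\kappa_0\le\kappa$, Lemma 3 with $\tau=1/\varphi_n$ bounds the error by $C\varphi_n$.

For (iii), put $\varphi=\delta(\log eD)^{-1/r}$ and $\tau=\max(1,1/\varphi)$. Use all $m\asymp\log eD$ dyadic levels $u\le D^{1/\kappa}$. At each of them, $N^{-1/2}\le(D/n)^{1/2}\le C\varphi$. With probability at least $0.9$, no more than $m/10$ of the events $\Omega_u$ fail. By (12), $\zeta_u\le C\varphi$ at all but $m/10$ levels. So at least four fifths of the estimates lie within $C\varphi$ of $\psi$. Select the estimate that is the centre of the smallest ball containing more than half of them. Its error is at most $3C\varphi$. ∎

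The lower bounds use a standard inequality (compare Kabanov et al. (1986)). Squared Hellinger distance is taken to be one minus the affinity.

**Lemma 4.** *Let $\mu,\nu$ be two laws of $(T_0,\dots,T_n)$ under which $T_0$ has the same law. Let $H_t$ be the Hellinger distance between their conditional laws of $T_t$ given the past. For $0<\epsilon<1$,*
$$
\mathrm{TV}(\mu,\nu)\le2\sqrt{2\epsilon}+\mu\Big(\sum_{t=1}^nH_t^2>\epsilon\Big).
$$

**Proof.** Let $\tilde\nu$ use the kernel of $\nu$ at time $t$ if $\sum_{s\le t}H_s^2\le\epsilon$, and that of $\mu$ otherwise. The square root of $d\tilde\nu/d\mu$, divided by the product of the conditional affinities, has $\mu$-mean one. That product is at least $1-\epsilon$. So the affinity of $\mu$ and $\tilde\nu$ is at least $1-\epsilon$, and $\mathrm{TV}(\mu,\tilde\nu)\le\sqrt{2\epsilon}$. Since $\nu$ and $\tilde\nu$ agree on $\{\sum H_t^2\le\epsilon\}$, we also have $\mathrm{TV}(\nu,\tilde\nu)\le\mu(\sum H_t^2>\epsilon)+\sqrt{2\epsilon}$. ∎

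**Proof of Theorem 1: lower bounds.**

*Step 1: two models.* Choose $\xi$ with mean one such that $\log\xi$ has density $g^2$, with $g$ smooth and compactly supported. Put $\alpha=(E\xi^\kappa)^{-1/\kappa}$ and $A=\alpha\xi$, so that $EA^\kappa=1$. We can arrange that $\alpha<2$ and $E(A\log A)>0$. Both inequalities hold for the mean-one law on $\{0,m\}$ with $m>1$ close to 1, and they persist under uniformly bounded weak approximation.

Let $P$ be the ARCH(1) model with this $\alpha$ and $\xi$, and with $\omega=1$. Take $u\ge1$ and a small $h>0$ with $h\log u\le\log2$. Define an ARCH(1) model $P'$ on the same probability space by
$$
\omega'=u^{-h},\qquad\alpha'=EA^{1+h},\qquad\xi_t'=A_t^{1+h}/\alpha'.
$$
In both models the innovations receive independent symmetric signs. By convexity, $\alpha'-\alpha\ge ch$. Also $|\log(\xi_t'/\xi_t)|\le Ch$. With $\Pi_k=A_{t-1}\cdots A_{t-k}$, we have
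$$
\sigma_t^2=\sum_{k\ge0}\Pi_k,\qquad\sigma_t'^2=u^{-h}\sum_{k\ge0}\Pi_k^{1+h}.
$$
Put $W_t=(\sum_k\Pi_k^{1/2})^2\ge\sigma_t^2$.

We use the theorem of Kesten (1973) and Goldie (1991) in the following form. If $G_i>0$ are i.i.d. and bounded, $\log G_1$ is non-arithmetic and $EG_1^s=1$ for some $s>0$, then $P(\sum_kG_1\cdots G_k>x)=O(x^{-s})$. With $G=A^{1/2}$ and $s=2\kappa$, this gives
$$
P(W_t>x)\le Cx^{-\kappa}.\tag{14}
$$

The martingale $\Pi_k^\kappa$ has bounded factors and tends to zero. Optional stopping gives $P(\max_k\Pi_k>x)\ge cx^{-\kappa}$ for $x\ge1$. Since
$$
\tfrac12(\max_k\Pi_k)^{1+h}\le\sigma_t'^2\le W_t^{1+h},
$$
part 3 of Assumption 1 holds for $P'$ with $\kappa_0=\kappa/(1+h)$, uniformly in $h$ and $u$. Part 2 follows from $EA^{\kappa/2}<1$. Part 1 holds because $\log\xi'$ has uniformly bounded density and support. The case $h=0$ is $P$. So both models belong to $\mathcal P(\kappa,B)$ for large $B$.

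*Step 2: comparison of the paths.* With the probability weights $\pi_k=\Pi_k/\sigma_t^2$,
$$
\sigma_t'^2/\sigma_t^2=\sum_k\pi_k(\Pi_k/u)^h.
$$
Bound this above using $\Pi_k\le\sigma_t^2$, and below by comparing the power means of orders $h$ and $-1/2$. The result is
$$
\Big(\frac{\sigma_t^4}{uW_t}\Big)^h\le\frac{\sigma_t'^2}{\sigma_t^2}\le\Big(\frac{\sigma_t^2}u\Big)^h.\tag{15}
$$
Hence $|\log(\sigma_t'^2/\sigma_t^2)|\le hQ_t$, where
$$
Q_t=1+2\log^+(u/\sigma_t^2)+\log^+(W_t/u).
$$
Define the $\mathcal F_{t-1}$-measurable event $S_t=\{\sigma_t^{2a}Q_t\le u^a\}$. For $1\le t\le n$, the adversary reports $Y_t=Z_t'$ on $S_t$ and $Y_t=Z_t$ otherwise.

*Step 3: cost.* On $S_t$ we have $\sigma_t^2\le u$, so $\sigma_t'^2\le\sigma_t^2$ by (15). Thus
$$
|Y_t^a-Z_t^a|\le Ch\,\sigma_t^{2a}Q_t1_{S_t}\le Chu^a.
$$
For $r<\infty$, treat $\{W_t>u\}$ separately and divide the remaining event according to $2^{-j-1}u<\sigma_t^2\le2^{-j}u$. By (14),
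$$
E|Y_t^a-Z_t^a|^r\le(Ch)^r\sum_{0\le j\le\log_2u}(2^{-j}u)^{ar-\kappa}(1+j)^r.
$$
So, including the case $r=\infty$,
$$
\|Y_t^a-Z_t^a\|_{L^r}\le
\begin{cases}Chu^{a-\kappa/r},&ar>\kappa,\\ Ch(\log eu)^{1+1/r},&ar=\kappa.\end{cases}\tag{16}
$$

*Step 4: distinguishability.* Off $S_t$ we have $\log^+(u/\sigma_t^2)\le a^{-1}\log Q_t$, and hence $Q_t\le C(1+\log^+(W_t/u))$. If moreover $W_t\le u$, then $Q_t\le C$ and so $\sigma_t^2\ge cu$. In either case $W_t\ge cu$. By (14),
$$
E(Q_t^21_{S_t^c})\le Cu^{-\kappa}.
$$

Apply Lemma 4 to $(T_0,Y_1,\dots,Y_n)$ and $(T_0,Z_1',\dots,Z_n')$, with $T_0=(\xi_s)_{s\le0}$. The variables $T_0,Y_1,\dots,Y_{t-1}$ determine $\xi_1,\dots,\xi_{t-1}$ recursively. So the first conditional law is that of $\sigma_t'^2\xi'$ on $S_t$, and that of $\sigma_t^2\xi$ off $S_t$. The second, evaluated along $Y$, is that of $\tilde\sigma_t^2\xi'$, where $\tilde\sigma_t^2=\omega'+\alpha'Y_{t-1}$ and $Y_0$ is read as $Z_0'$. We have
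$$
|\log(\tilde\sigma_t^2/\sigma_t'^2)|\le|\log(Y_{t-1}/Z_{t-1}')|\le ChQ_{t-1}1_{S_{t-1}^c}.
$$
Because $g$ is smooth and compactly supported, $\log\xi$ and $\log\xi'$ are at Hellinger distance at most $Ch$. A shift by $x$ moves either law by at most $C|x|$. It follows that
$$
H_t\le Ch(Q_t1_{S_t^c}+Q_{t-1}1_{S_{t-1}^c}),\qquad E\sum_{t=1}^nH_t^2\le Ch^2nu^{-\kappa}.\tag{17}
$$

*Step 5: conclusion.* Suppose that
$$
P(Y\notin\mathcal B_n(\delta))+\mathrm{TV}(\mathcal L(Y),\mathcal L(Z'))<1/2.\tag{18}
$$
Then $R_n(\delta)\ge(\alpha'-\alpha)/2\ge ch$. Otherwise some estimator would have $\|\hat\psi-\psi\|_1<(\alpha'-\alpha)/2$ with probability at least $3/4-P(Y\notin\mathcal B_n(\delta))$ on $Y$, and at most $1/4$ on $Z'$, contradicting (18).

Let $c_0$ be a small constant. Markov's inequality and Lemma 4 give (18) in each of the following cases. In all of them, $h$ is small and $h\log u\le\log2$ for large $n$.

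- If $\delta\sqrt n\le1$, take $u=1$ and $h=c_0n^{-1/2}$. Since $\sigma_t^2>1$, we have $Y=Z$, and (17) applies.
- If $\delta\sqrt n>1$ and $ar>\kappa$, take $u=D^{2\lambda/\kappa}$ and $h=c_0\varphi_n$. By (13), the bounds in (16) and (17) become $Cc_0\delta$ and $Cc_0^2$.
- If $\delta\sqrt n>1$ and $ar=\kappa$, take $u=D^{2/\kappa}$ and $h=c_0\delta(\log eD)^{-1-1/r}$. The same two bounds result.
- If $\delta\sqrt n>1$ and $ar<\kappa$, take $u=1$ and $h=c_0\delta$, and report $Y=Z'$ throughout. By (15), $|Y_t^a-Z_t^a|\le Ch(1+\log W_t)W_t^{a(1+h)}$. By (14), its $L^r$ norm is at most $Cc_0\delta$. ∎

**Proof of Theorem 2.** Drive $P_h$ by the same innovations as $P$, and mark its variables by primes. Each $\Pi_{t,k}$ is a polynomial in $\alpha$ of degree at most $k$ with nonnegative coefficients. Hence
$$
\omega\sum_ke^{-hk}\Pi_{t,k}\le\sigma_t'^2\le\sigma_t^2.\tag{19}
$$

In case (i), $EZ_t^{ar}<\infty$. By (19) and dominated convergence, $E|Z_t'^a-Z_t^a|^r<\delta^r$ for small $h$. Take $Y=Z'$ and apply the ergodic theorem.

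In case (ii), let $m=\lceil C\log n\rceil$ with $C$ large. With probability tending to one, for all $1\le t\le n$,
$$
\sum_{k>m}k\Pi_{t,k}\le1,\qquad\xi_t\le3\log n,\qquad Z_t\le n^{2/\kappa}.
$$
On this event, (19) gives $0\le1-\sigma_t'^2/\sigma_t^2\le h(m+1)$. With $u$ as in (13), report $Y_t=Z_t'$ if $\sigma_t^2\le u$, and $Y_t=Z_t$ otherwise. Then
$$
|Y_t^a-Z_t^a|\le Ch(\log n)^2\sigma_t^{2a}1\{\sigma_t^2\le u\}.
$$
By (5) and (13), the empirical $L^r$ norm of the right side is $O_p(h u^{a-\kappa/r}\log^2n)=o_p(1)$.

Now apply Lemma 4 as in Step 4, reading $Y_s$ as $Z_s'$ for $s\le0$. Both conditional laws are multiples of a $\chi_1^2$ variable. Since $Z'\le Y\le Z$, both scale factors lie in $[\sigma_t'^2,\sigma_t^2]$. So $H_t\le Ch\log n$. If $\sigma_s^2\le u$ for all $s\in[t-m,t]$, the two factors differ by at most $C\rho^mn^{2/\kappa}\le1/n$. The number of other times $t$ is $O_p(mnu^{-\kappa})$. Therefore
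$$
\sum_tH_t^2=O_p(h^2nu^{-\kappa}\log^3n+1/n)=o_p(1),
$$
and Lemma 4 completes the proof. ∎

**Proof of Theorem 3.** Take $\kappa=\kappa_0$, and assume again that $\delta_n\ge n^{-1/2}$. Let $\mathcal U_0$ be the set of the $O(\log n)$ dyadic levels with $N_u\ge\log^3n$. With $\ell=(\log n)^{3/2}$, the event $\Omega^0\cap\bigcap_{u\in\mathcal U_0}\Omega_u$ has probability tending to one. We work on this event, with $n$ large.

Let $u_*$ be the least dyadic level not below $D^{2\lambda/\kappa}$. Then $N_{u_*}\asymp\varphi_n^{-2}$, which exceeds a positive power of $n$. For $u\in\mathcal U_0$ with $u\ge u_*$, (11) and (13) give $\zeta_u\le CN_u^{-1/2}$. By (8) and (10),
$$
\#\{t:M_t^0>2u\}-C\le\hat N_u\le\#\{t:M_t^0>u/2\}+C.
$$
Hence $\hat N_u\asymp N_u$ by (7). In particular, $u_*\in\mathcal U$. At the largest level of $\mathcal U_0$ we have $\hat N_u=O(\log^3n)$, so $\mathcal U\subset\mathcal U_0$ by monotonicity.

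Lemma 3 holds simultaneously for all $\tau$. Thus, for all $u\in\mathcal U$ with $u\ge u_*$,
$$
\|\hat\psi(u,\hat N_u^{1/2})-\psi\|_1\le C\ell N_u^{-1/2}\le\tfrac12\hat N_u^{-1/2}\log^2n.\tag{20}
$$
All these balls $\mathcal C_u$ therefore contain $\psi$, and the selected level is at most $u_*$. So both $\psi^*$ and $\psi$ lie in $\mathcal C_{u_*}$, which proves (ii).

Clean data are covered by $r=\infty$ and $\delta_n=n^{-1/2}$, for which $u_*=1$. Then (20) holds throughout $\mathcal U$. Every radius is at least $n^{-1/2}\log^2n$, so $\tilde\psi$ lies in all the balls with probability tending to one. This proves (i). ∎

## 6. References

- Andrews, D. W. K. and Schafgans, M. M. A. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econ. Stud.* 65, 497–517.
- Basrak, B., Davis, R. A. and Mikosch, T. (2002). Regular variation of GARCH processes. *Stoch. Proc. Appl.* 99, 95–115.
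- Berkes, I., Horváth, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. *Bernoulli* 9, 201–227.
- Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. *J. Time Ser. Anal.* 24, 127–136.
- Chandra, S. A. (2008). Efficiency and influence function of estimators for ARCH models. arXiv preprint.
- Chao, P. and Dobriban, E. (2023). Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853.
- Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10, 605–637.
- García Trillos, N., Jaffe, A. Q. and Sen, B. (2025). Wasserstein-Cramér-Rao theory of unbiased estimation. arXiv:2511.07414.
- Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 135–170.
- Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Prob.* 1, 126–166.
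- Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.
- Harvey, A., Ruiz, E. and Sentana, E. (1992). Unobserved component time series models with ARCH disturbances. *J. Econometrics* 52, 129–157.
- Jaffe, A. Q., Yang, C., García Trillos, N. and Sen, B. (2026). Optimal tradeoffs between variance and sensitivity, via Hellinger-Kantorovich geometry. arXiv:2610.35858.
- Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Prob. Theory Rel. Fields* 71, 19–35.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 207–248.
- Lai, L. and Bayraktar, E. (2018). On the adversarial robustness of robust estimators. arXiv:1806.03801.
- Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Prob. Appl.* 35, 454–466.
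- Ling, S. (2007). Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. *J. Econometrics* 140, 849–873.
- Mancini, L., Ronchetti, E. and Trojani, F. (2005). Optimal conditionally unbiased bounded-influence inference in dynamic location and scale models. *J. Amer. Statist. Assoc.* 100, 628–641.
- Muler, N. and Yohai, V. J. (2008). Robust estimates for GARCH models. *J. Statist. Plann. Inference* 138, 2918–2940.
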